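# Limit Sets of Stochastic Approximation Algorithms beyond the Pseudotrajectory Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit set theorem of Benaïm and Hirsch applies to a Robbins–Monro algorithm with decreasing steps and subgaussian noise when $\theta=\limsup\gamma_n\log n$ is zero. We strengthen its conclusion and extend it to every finite $\theta$, for arbitrary bounded Lipschitz mean fields. For nondegenerate noise we then determine the limit set. Under a Sard-type condition, satisfied by all smooth fields in dimension at most three, and for all but countably many $\theta>0$, the limit set of a bounded path is almost surely the closure of a *well of depth $\theta$*. A bounded region contains finitely many such wells, and each attainable one occurs with positive probability.

## 1 Introduction

Consider a recursion in $\mathbb R^m$ of the form
$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}),\tag{1}$$
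where $F$ is a vector field, $U_{n+1}$ is a noise and $\gamma_n\to0$. The basic result on its long run behavior is the *limit set theorem* (Benaïm and Hirsch, 1996; Benaïm, 1999, Theorem 5.7). If the interpolated process is a precompact asymptotic pseudotrajectory of the flow of $F$, then its limit set is internally chain transitive. The theorem has been carried over to differential inclusions (Benaïm, Hofbauer and Sorin, 2005) and to hybrid systems (Goebel and Teel, 2026). All these versions require the effect of the noise over bounded time windows to vanish almost surely.

For decreasing steps and nondegenerate noise, this requirement fails as soon as $\theta=\limsup\gamma_n\log n>0$. The general results available in that case concern occupation measures (Benaïm, 1999, Section 10; Faure and Roth, 2013). Benaïm remarks there that a precise description of the limit sets is not to be expected.

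More is known for simulated annealing. Finite state spaces are treated by Hajek (1988), Connors and Kumar (1989) and Borkar (1992). Continuous ones are treated by Kushner (1987) and Hwang and Sheu (1990), within the framework of Freidlin and Wentzell (1984), which assumes finitely many recurrent classes.

The purpose of this paper is to describe the almost sure limit set for finite $\theta$, with no gradient structure, hyperbolicity or finiteness assumption. We attach to each point $x$ a *recurrence order* $g(x)\le\theta$, which measures how often $x$ is visited. It is also the amount of action that the noise can afford to spend when starting from $x$.

### 1.1 Outline of Contents

Section 2 gives the assumptions and some examples.

Section 3 is deterministic. It shows that the points which an asymptotic pseudotrajectory visits with any prescribed frequency form an internally chain recurrent set (Theorem 3.1). The lowest frequency gives back Theorem 5.7 (i) of Benaïm (1999).

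Section 4 proves the limit set theorem for every finite $\theta$ (Theorem 4.4). Recurrence orders, and their balance across a cut, are due to Connors and Kumar (1989) for finite chains. Their pathwise form is due to Borkar (1992).

Section 5 introduces wells. They play the role of the cycles of Freidlin and Wentzell and the cups of Hajek. Their balance condition is akin to the equations of Puhalskii (2020) for invariant measures. The Sard-type condition, and its application to the difference of two solutions, come from Fathi, Figalli and Rifford (2009).

Section 6 identifies the limit sets with wells and proves the converse (Theorem 6.1).

## 2 Assumptions and Examples

Let $F$ be bounded and Lipschitz, with flow $\Phi$. Let $\{x_n\}$ satisfy (1) and be adapted to $\{\mathcal F_n\}$. Set $\tau_n=\gamma_1+\dots+\gamma_n$, $\Delta_n=x_{n+1}-x_n$ and $n(t)=\max\{n:\tau_n\le t\}$. Let $X$ be the affine interpolation with $X(\tau_n)=x_n$, let $L(X)$ be its limit set, and put $X^n=X(\tau_n+\cdot)$.

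The size of the noise is measured by a *temperature* $\varepsilon_n$, which is $\gamma_n$ for a Robbins–Monro algorithm. Put $\varepsilon(t)=\varepsilon_{n(t)+1}$ and, using a regular conditional law,
$$H_n(p)=\frac{\varepsilon_{n+1}}{\gamma_{n+1}}\log E\big(e^{\langle p,\Delta_n\rangle/\varepsilon_{n+1}}\,\big|\,\mathcal F_n\big).$$
We compare $H_n$ with a given function $H(x,p)$.

**A1** The sequences $0<\gamma_n\le\varepsilon_n$ are deterministic, $\sum\gamma_n=\infty$, $\varepsilon_n$ is nonincreasing and tends to $0$, and
$$\theta:=\sup\Big\{s\ge0:\sum_n\gamma_ne^{-s/\varepsilon_n}=\infty\Big\}<\infty.$$

**A2** $H$ is convex in $p$, and $M_R=\sup_{x,\,|p|\le R}|H(x,p)|$ is finite for each $R$. For some $C$,
$$|H(x,p)-H(y,p)|\le C|x-y|(1+|p|),$$
and $0\le H(x,p)-\langle p,F(x)\rangle\le C|p|^2$ when $|p|\le1$.

**A3** For each $R$ there are numbers $\eta_n\to0$ such that, for large $n$, almost surely $H_n(p)\le H(x_n,p)+\eta_n$ for all $|p|\le R$.

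Nondegeneracy, when needed, means the following.

**A4** In the same sense $H_n(p)\ge H(x_n,p)-\eta_n$. Moreover, for some $c>0$, $H(x,p)-\langle p,F(x)\rangle\ge c|p|^2$ when $|p|\le1$.

**Example 2.1** Let $\gamma_n=\varepsilon_n=O(1/\log n)$ be nonincreasing with infinite sum. Then $\theta=\limsup\gamma_n\log n$. Subgaussian martingale differences satisfy A2 and A3 with $H=\langle p,F\rangle+C|p|^2$.

**Example 2.2** With the same steps, let $\Delta_n=\gamma_{n+1}f(x_n,\xi_{n+1})$, where the $\xi_n$ are i.i.d. Suppose that $f$ is Lipschitz in $x$ uniformly in $\xi$, that $\sup_xEe^{R|f(x,\xi)|}<\infty$ for all $R$, and that the covariance of $f(x,\xi)$ is uniformly positive definite. Then A1–A4 hold with $H(x,p)=\log Ee^{\langle p,f(x,\xi)\rangle}$. The noise may be discrete, bounded and small.

**Example 2.3** The annealing scheme of Gelfand and Mitter (1991), written for a general field, is
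$$\Delta_n=\gamma_{n+1}(F(x_n)+\xi_{n+1})+\sqrt{2\gamma_{n+1}\varepsilon_{n+1}}\,\zeta_{n+1}.$$
Take bounded martingale differences $\xi_n$, independent standard Gaussian vectors $\zeta_n$, and, for large $n$, $\gamma_n=1/n$ and $\varepsilon_n=\theta/\log\log n$. Then A1–A4 hold with $H=\langle p,F\rangle+|p|^2$.

## 3 Weighted Limit Sets of Asymptotic Pseudotrajectories

In this section $\Phi$ is a semiflow on a metric space $(M,d)$ and $X$ is a *precompact asymptotic pseudotrajectory*. That is, $X$ is continuous, its image has compact closure $K$, and $\sup_{u\le T}d(X(t+u),\Phi_uX(t))\to0$ for every $T$.

Let $w>0$ be a nonincreasing function with $\int_0^\infty w=\infty$. Call a Borel set $E\subset\mathbb R_+$ *large* if $\int_Ew=\infty$. For $T\ge0$ we have
$$0\le\int_Ew-\int_{E+T}w\le T\,w(\inf E),\tag{2}$$
the difference being read as $\int_E(w(t)-w(t+T))\,dt$. Define
$$L_w(X)=\{x: X^{-1}(U)\text{ is large for every neighborhood }U\text{ of }x\}.$$

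**Theorem 3.1** *The set $L_w(X)$ is nonempty, compact, invariant and internally chain recurrent. More precisely, for $x\in L_w(X)$ and $\delta,T>0$ there are points $x=y_0,\dots,y_k=x$ of $L_w(X)$, with $k\ge1$, such that*
$$d(\Phi_Ty_i,y_{i+1})\le2\delta\qquad(0\le i<k).\tag{3}$$

**Proof** The set $L_w(X)$ is closed. By compactness, it meets $\overline Q$ whenever $Q\subset K$ has a large preimage. In particular it is nonempty.

Partition $K$ into finitely many Borel cells so small that each cell, and its image under $\Phi_T$, has diameter less than $\delta$. Draw an arrow $Q\to Q'$ if $\{t:X(t)\in Q,\ X(t+T)\in Q'\}$ is large. In that case both closures meet $L_w(X)$, and $d(\Phi_Ty,y')\le2\delta$ for all $y\in\overline Q$ and $y'\in\overline{Q'}$.

Let $S$ be a union of cells. Along a progression $u+T\mathbb N$, entrances into $S$ and exits from $S$ alternate. As $w$ is monotone, each of their two total weights is at most the other plus $w(0)$. Integrating over $u\in[0,T)$, we see that some arrow enters $S$ if and only if some arrow leaves $S$.

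Given an arrow $Q\to Q'$, let $S$ consist of $Q'$ and the cells reachable from it. No arrow leaves $S$, so none enters it, and $Q\subset S$. Thus every arrow lies on a cycle.

A point $x\in L_w(X)$ lies in the closure of a cell with large preimage, and some arrow starts from that cell. A cycle through this arrow gives (3). Letting $\delta\to0$ in the first and last steps gives $\Phi_Tx\in L_w(X)$ and $x\in\Phi_T(L_w(X))$. **QED**

**Remark 3.2** Since $X$ is uniformly continuous (Benaïm, 1999, Theorem 3.2), the weight $w=1$ gives $L_w(X)=L(X)$. This set is connected, and a connected internally chain recurrent set is internally chain transitive (ibid., Proposition 5.3). The classical theorem follows. Other weights give further constraints. For instance, if $L(X)$ is a simple heteroclinic cycle and $L_w(X)$ contains a nonstationary point, then $L_w(X)$ is the whole cycle.

## 4 Recurrence Orders and Limit Sets

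We return to the setting of Section 2 and assume A1–A3.

### 4.1 Probabilistic Estimates

Let $\ell(x,v)=\sup_p(\langle p,v\rangle-H(x,p))$. The *action* of a continuous path is $I(\varphi)=\int\ell(\varphi,\dot\varphi)\,dt$, or $+\infty$ if $\varphi$ is not absolutely continuous. A subscript indicates the time interval when necessary. By A2, $\ell(x,F(x))=0$ and, for some $c_0>0$,
$$\ell(x,F(x)+v)\ge c_0\min(|v|,|v|^2).\tag{4}$$
Hence the paths of zero action are the trajectories of $\Phi$.

On $[0,T]$, the action is the supremum of the continuous functionals
$$I^p(\varphi)=\int\langle p,d\varphi\rangle-\int H(\varphi,p)\,dt$$
over step functions $p$ with rational data. Indeed, for disjoint intervals $[a_i,b_i]$ and every $R$,
$$R\sum|\varphi(b_i)-\varphi(a_i)|\le\sup_pI^p(\varphi)+M_R\sum(b_i-a_i).\tag{5}$$
So a finite supremum forces absolute continuity, and one then approximates bounded measurable $p$ by step functions. It follows that $I$ is lower semicontinuous, and that $\{I\le a,\ \varphi(0)\in K\}$ is compact for compact $K$.

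The next two lemmas are large deviation bounds of the usual type (Freidlin and Wentzell, 1984). We prove them because the steps vary and the process need not be Markov. In both, the threshold for $n$ is deterministic.

**Lemma 4.1** *Let $\mathcal C\subset C([0,T],\mathbb R^m)$ be closed, with initial points in a compact set, and let $0\le a<\inf_{\mathcal C}I$. Then $P(X^n\in\mathcal C\,|\,\mathcal F_n)\le e^{-a/\varepsilon(\tau_n)}$ for large $n$.*

**Proof** Write $\varepsilon=\varepsilon(\tau_n)$ and fix $a<a'<\inf_{\mathcal C}I$. For $i\ge n$ we have $\varepsilon_{i+1}\le\varepsilon$. So for deterministic $|p_i|\le R$, Jensen's inequality and A3 show that
$$\exp\Big(\frac1\varepsilon\sum_{n\le i<k}\big[\langle p_i,\Delta_i\rangle-\gamma_{i+1}(H(x_i,p_i)+\eta_i)\big]\Big),\quad k\ge n,\tag{6}$$
is a supermartingale.

Take $p_i$ equal to $\pm R$ times a basis vector. By the maximal inequality, the probability that some coordinate moves by $r$ during a given block of steps of duration at most $3\delta$ is at most $2m\exp(-(Rr-3\delta(M_R+1))/\varepsilon)$. Choose $R$ large, then $\delta$ small, and use $O(T/\delta)$ overlapping blocks. For each $j$ this gives $\delta_j>0$ such that the closed set
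$$\mathcal K_j=\{\varphi:|\varphi(t)-\varphi(t')|\le1/j\text{ whenever }|t-t'|\le\delta_j\}$$
satisfies $P(X^n\notin\mathcal K_j|\mathcal F_n)\le e^{-a'/\varepsilon}$ for large $n$.

Enumerate the rational step functions as $p^1,p^2,\dots$. The sets $\mathcal C\cap\mathcal K_j\cap\{I^{p^j}\le a'\}$ have empty intersection. By Ascoli's theorem, finitely many of them already do. It thus suffices to estimate $P(I^p(X^n)>a'|\mathcal F_n)$ for a single $p$.

Extend $p$ by zero and let $p_i$ be its mean over $[\tau_i-\tau_n,\tau_{i+1}-\tau_n]$. On $\{X^n\in\mathcal K_j\}$, for large $n$, convexity and the Lipschitz bound in A2 give
$$I^p(X^n)\le\sum_i\big[\langle p_i,\Delta_i\rangle-\gamma_{i+1}H(x_i,p_i)\big]+O(1/j).$$
By (6), the probability is at most $e^{-a'/\varepsilon}+e^{-(a'-O(1/j)-o(1))/\varepsilon}$. Take $j$ large. **QED**

**Lemma 4.2** *Assume A4. Let $\varphi$ be a path on $[0,T]$ with $I(\varphi)<a$, and let $r>0$. There is $\rho>0$ such that, for large $n$, on $\{|x_n-\varphi(0)|<\rho\}$,*
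$$P\big(\sup_{[0,T]}|X^n-\varphi|<2r\,\big|\,\mathcal F_n\big)\ge e^{-a/\varepsilon(\tau_n+T)}.$$

**Proof** Prolong $\varphi$ by the flow, and put $s_i=\tau_i-\tau_n$ and $\varepsilon=\varepsilon(\tau_n+T)$. Let
$$\kappa(s)=\max(1,a/r)\,e^{2C(T+1-s)},\qquad K=\kappa(0).$$
Choose $\rho$ with $I(\varphi)+2K\rho<a$, and let $q(z)=\sqrt{\rho^2+|z|^2}$. Define
$$z_i=x_i-\varphi(s_i),\quad\psi_i=\kappa(s_i)q(z_i),\quad p_i=-\kappa(s_{i+1})\nabla q(z_i),\quad b_i=\varphi(s_{i+1})-\varphi(s_i).$$

Consider a step with $s_i<T$, and write $\gamma=\gamma_{i+1}$ and $\kappa=\kappa(s_{i+1})$. The Hessian of $q$ is at most $1/\rho$, so
$$\psi_i-\psi_{i+1}\ge2C\gamma\kappa|z_i|+\langle p_i,\Delta_i-b_i\rangle-\tfrac K\rho(|\Delta_i|^2+|b_i|^2).$$
Fenchel's inequality, A2 and $1+|p_i|\le2\kappa$ give
$$\langle p_i,b_i\rangle\le I_{[s_i,s_{i+1}]}(\varphi)+\gamma H(x_i,p_i)+2C\gamma\kappa|z_i|+o(\gamma).$$
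Here and below the error terms are deterministic, and uniform in $i$ as $n\to\infty$.

Let $\tilde E$ be expectation under the conditional law given $\mathcal F_i$, tilted by $e^{\langle p_i,\Delta_i\rangle/\varepsilon_{i+1}}$. Apply $u^2\le e^u+e^{-u}-2$ to each coordinate of $\Delta_i/\varepsilon_{i+1}$. Since $H_i$ is uniformly bounded on $\{|p|\le K+1\}$ and $\gamma\le\varepsilon_{i+1}$, we obtain $\tilde E|\Delta_i|^2=O(\gamma\varepsilon_{i+1})=o(\gamma)$. Jensen's inequality for $\tilde E$, together with A4, now yields
$$E\big(e^{(\psi_i-\psi_{i+1}+J_i)/\varepsilon_{i+1}}\,\big|\,\mathcal F_i\big)\ge1,\qquad J_i=I_{[s_i,s_{i+1}]}(\varphi)+\tfrac K\rho|b_i|^2+o(\gamma),$$
with $J_i\ge0$. By Jensen's inequality again, $\varepsilon_{i+1}$ may be replaced by the smaller number $\varepsilon$. Moreover $\sum J_i=I(\varphi)+o(1)$, because $\varphi$ is continuous and of bounded variation.

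Stop the bounded submartingale $\exp((\sum_{n\le l<i}J_l-\psi_i)/\varepsilon)$ when $|z_i|\ge r$ or $s_i\ge T$. Initially $\psi_n\le2K\rho$, while $|z_i|\ge r$ implies $\psi_i\ge a$. So the probability that $|z_i|<r$ at the stopping time is at least
$$e^{-(I(\varphi)+2K\rho+o(1))/\varepsilon}-e^{-a/\varepsilon}\ge e^{-a/\varepsilon}.$$
On this event $\sup_{[0,T]}|X^n-\varphi|<2r$ for large $n$. **QED**

### 4.2 Recurrence Orders

Put $w_s(t)=e^{-s/\varepsilon(t)}$ and $Y_t=X^{n(t)}$. We use two notions of order, with the convention $\sup\emptyset=-\infty$.

*Pathwise order.* All times are called *alive*, and $\operatorname{ord}E=\sup\{s\ge0:\int_Ew_s=\infty\}$.

*Mean order.* This is needed only for Proposition 6.6. Fix a bounded open set $G$ and events $\Gamma_j\in\mathcal F_{n_j}$ of positive probability, where $t_j=\tau_{n_j}$ grows so fast that
$$\varepsilon(t_j)\le1/j,\qquad\int_{t_j}^\infty w_{\theta+1/j}\le2^{-j}.\tag{7}$$
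In the $j$th *run*, a time $t\ge t_j$ is *alive* if $X([t_j,\tau_{n(t)}])\subset G$. For a family $E=(E_j)$ of random sets of alive times, set
$$\operatorname{ord}E=\sup\Big\{s\ge0:\sum_jE\Big(\int_{E_j}w_s\,\Big|\,\Gamma_j\Big)=\infty\Big\}.$$

From now on, sets of times are restricted to alive times. Both orders take values in $\{-\infty\}\cup[0,\theta]$ and ignore any fixed bounded time interval. The order of a finite union is the largest of the orders. By (2) and (7), a positive order is unchanged by a translation that keeps the times alive.

The *recurrence order* of a point is
$$g(x)=\lim_{r\to0}\operatorname{ord}\{t:|Y_t(0)-x|<r\}.$$
It is upper semicontinuous. We write $g^+=\max(g,0)$.

**Proposition 4.3** *The following hold for the mean order, and almost surely for the pathwise order.*

**(i)** *For $\mathcal C$ as in Lemma 4.1,*
$$\operatorname{ord}\{t:Y_t\in\mathcal C\}\le\sup_{\varphi\in\mathcal C}\big(g(\varphi(0))-I(\varphi)\big).\tag{8}$$
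*Almost surely on the event that $X$ is bounded, $X$ is uniformly continuous and the pathwise inequality holds simultaneously for all closed $\mathcal C$ and all integers $T$.*

**(ii)** *Assume A4. Simultaneously for all $r>0$ and all paths $\varphi$ on any $[0,T]$ with $I(\varphi)<g(\varphi(0))$,*
$$\operatorname{ord}\{t:\sup_{[0,T]}|Y_t-\varphi|<r\}\ge g(\varphi(0))-I(\varphi).\tag{9}$$
*For every path (every path in $G$, in the case of the mean order),*
$$g^+(\varphi(T))\ge g^+(\varphi(0))-I(\varphi).\tag{10}$$

**Proof** Fix a ball $B$, a Borel set $\mathcal U$ of paths on $[0,T]$, and $a\ge0$. Let $E=\{t:Y_t(0)\in B\}$ and $E'=\{t\in E:Y_t\in\mathcal U\}$. We claim:

(a) If $P(X^n\in\mathcal U|\mathcal F_n)\le w_a(\tau_n)$ on $\{x_n\in B\}$ for large $n$, then $\operatorname{ord}E'\le\operatorname{ord}E-a$.

(b) If $P(X^n\in\mathcal U|\mathcal F_n)\ge w_a(\tau_n+T)$ there, then $\operatorname{ord}E'\ge\operatorname{ord}E-a$ whenever the right side is positive.

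For the mean order, take expectations, using (2) and (7) in (b).

For the pathwise order, fix a rational $s\ge0$. Compare the series
$$\sum_n\gamma_{n+1}w_s(\tau_n)1_{E'}(\tau_n)$$
with the series in which $1_{E'}(\tau_n)$ is replaced by its conditional expectation given $\mathcal F_n$. In each, group the terms with $k\le\tau_n<k+1$. The groups are uniformly bounded, are $\mathcal F_{n(k+l)}$-measurable for a fixed integer $l$, and have equal conditional means given $\mathcal F_{n(k)}$.

By Lévy's lemma (Freedman, 1973), a series of uniformly bounded nonnegative adapted variables converges almost surely on the same event as the series of their one-step conditional means. Apply this in each residue class modulo $l$. The two series therefore converge together. This gives (a) and, by (2), also (b).

*(i)* Let $b$ be a real number above the right side of (8). As a closed ball $B$ shrinks to an interior point $x$, $\operatorname{ord}E$ tends to $g(x)$. By compactness of level sets, $\inf\{I(\varphi):\varphi\in\mathcal C,\ \varphi(0)\in B\}$ tends to the corresponding infimum over $\varphi(0)=x$. Lemma 4.1 and (a), used with rational data, thus give a ball $B$ around $x$ such that $\operatorname{ord}\{t:Y_t\in\mathcal C,\ Y_t(0)\in B\}<b$. A finite cover proves (8).

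Now let $\mathcal C$ consist of the paths on $[0,2]$ that start in a given closed ball and move by at least $r$ within some time $\delta$. For small $\delta$, (5) gives $\inf_{\mathcal C}I>\theta$, so $\{t:Y_t\in\mathcal C\}$ has finite measure. If $X$ stays in the ball, each late oscillation of this kind contributes an interval of length $1/2$ to that set. Hence a bounded $X$ is uniformly continuous.

The paths $Y_t$ then lie in a compact set. The functional in (8) is upper semicontinuous. So (8) for a countable base of closed balls implies (8) for all closed sets, by a finite cover.

*(ii)* Lemma 4.2 and (b) give (9). Only rational $T,a,B$ and sets $\mathcal U$ from a countable base are needed, since paths can be prolonged by the flow at no cost. For (10), prolong $\varphi$ slightly and take $r$ small. If $t$ is a large time in the set in (9), then $t+T$ is alive and $Y_{t+T}(0)$ is close to $\varphi(T)$. Translate by $T$. **QED**

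### 4.3 The Limit Set Theorem

Let $g$ be the pathwise order. A path $\varphi:\mathbb R\to L(X)$ is *$s$-admissible* if
$$I_{[a,\infty)}(\varphi)\le g(\varphi(a))-s\quad\text{for all }a\in\mathbb R.$$
Its total action is then at most $\theta-s$. Write $x\hookrightarrow_sy$ if, for all $\delta,T>0$, there are $s$-admissible paths $\varphi_1,\dots,\varphi_k$ and times $T_i\ge T$ with
$$|\varphi_1(0)-x|<\delta,\qquad|\varphi_i(T_i)-\varphi_{i+1}(0)|<\delta,\qquad|\varphi_k(T_k)-y|<\delta.$$

**Theorem 4.4** *Assume A1–A3. Almost surely on the event that $X$ is bounded:*

**(i)** *$L(X)=\{g\ge0\}$ and $\max g=\theta$.*

**(ii)** *$x\hookrightarrow_0y$ for all $x,y\in L(X)$.*

**(iii)** *If $g(x)\ge s\ge0$, then an $s$-admissible path passes through $x$, and $x\hookrightarrow_sx$.*

When $\theta=0$, admissible paths are orbits in $L(X)$, and the theorem says that $L(X)$ is internally chain transitive.

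**Proof** As in Benaïm and Hirsch (1996), we use the translation flow on $C(\mathbb R,\mathbb R^m)$, extending $X$ by $X(0)$ to negative times. By Proposition 4.3, $Z(t)=X(t+\cdot)$ is a precompact trajectory of this flow, and $Z(t)-Y_t\to0$ uniformly on $\mathbb R_+$.

For $0\le s\le\theta$, let $\Omega_s$ be the set of $\varphi$ such that $\operatorname{ord}Z^{-1}(\mathcal U)\ge s$ for every neighborhood $\mathcal U$ of $\varphi$. By Remark 3.2, $\Omega_0=L(Z)$ is internally chain transitive. For $s>0$,
$$\Omega_s=\bigcap_{0\le s'<s}L_{w_{s'}}(Z).$$
Decreasing nonempty compact sets converge to their intersection in the Hausdorff distance, so the existence of the chains (3) passes to $\Omega_s$. Thus $\Omega_s$ is nonempty, invariant and internally chain recurrent.

Evaluation at $0$ maps $\Omega_s$ into $\{g\ge s\}$, and it is onto. Indeed, suppose the fiber over $x$ in $\overline{Z(\mathbb R_+)}$ misses $\Omega_s$. Cover it by finitely many open sets whose preimages have order less than $s$. They also cover the nearby fibers, so $g(x)<s$. This proves (i).

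For $\varphi\in\Omega_s$, apply (8) to small closed balls around $\varphi|_{[0,T]}$. We get $s\le g(\varphi(0))-I_{[0,T]}(\varphi)$ for all integers $T$. By invariance of $\Omega_s$, the path $\varphi$ is $s$-admissible. Evaluating pseudo-orbits of $\Omega_0$ and $\Omega_s$ at $0$ gives (ii) and (iii). **QED**

## 5 Wells

This section is deterministic. The function $H$ satisfies A2 and the quadratic lower bound in A4.

### 5.1 The Aubry Set

Let $V(x,y)\in[0,\infty]$ be the infimum of the action over paths from $x$ to $y$ of duration at least $1$. It satisfies the triangle inequality. The *Aubry set* is $A=\{x:V(x,x)=0\}$. It carries the pseudodistance $d_V(x,y)=V(x,y)+V(y,x)$.

By A4 and convexity, $\ell(x,F(x)+v)\le|v|^2/4c$ for $|v|\le c$. For $T\in[1,2]$, let $V_T(x,y)$ be the least action in time $T$. There is a constant $C_1$ such that
$$C_1^{-1}|y-\Phi_Tx|^2\le V_T(x,y)\le C_1|y-\Phi_Tx|^2\tag{11}$$
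whenever one of these quantities is small enough. The lower bound follows from (4) and Gronwall's lemma. For the upper bound use the path $\Phi_tx+\frac tT(y-\Phi_Tx)$.

The following facts are familiar from weak KAM theory. We check them because $\ell$ may take the value $+\infty$.

**Lemma 5.1**

**(i)** *There are $C_2,r_0>0$ such that $d_V(x,y)\le C_2|x-y|^2$ for $x\in A$ and $|y-x|\le r_0$. Also $d_V(x,\Phi_tx)=0$ for $x\in A$ and $t\ge0$. In particular $A$ is closed and positively invariant.*

**(ii)** *If $\varphi:[0,\infty)\to\mathbb R^m$ has finite action, each of its limit points $y$ lies in $A$, and $V(\varphi(0),y)\le I(\varphi)$. For a path on $(-\infty,0]$ the same holds with $V(y,\varphi(0))$.*

**(iii)** *For $x\in A$, the function $V(x,\cdot)$ is upper semicontinuous.*

**Proof** *(i)* There are arbitrarily long loops at $x$ of arbitrarily small action. By (4), they follow the orbit of $x$ closely over any fixed initial or final time interval. Use (11) to modify the last unit piece so that it ends at $y$, or the first so that it starts at $y$. This gives the estimate. Joining $\Phi_tx$ to the position of the loop at time $t+1$ gives $V(\Phi_tx,x)=0$. A loop followed by the orbit gives $V(x,\Phi_tx)=0$.

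*(ii)* Take a long, late piece of $\varphi$ whose two ends are near $y$. Modifying its first and last unit pieces produces a loop at $y$ of small action. The inequality then follows from (i).

*(iii)* Let $r=C|\zeta|$. The minimax theorem and A2 give
$$\min_{|v'|\le r}\ell(z+\zeta,v+v')=\sup_p\big(\langle p,v\rangle-r|p|-H(z+\zeta,p)\big)\le\ell(z,v)+r.$$
Let $\varphi$ be a path of finite action from $x$ to $y$ on $[0,T]$. Consider the inclusion
$$\dot\zeta\in\{v':|v'|\le C|\zeta|,\ \ \ell(\varphi+\zeta,\dot\varphi+v')\le\ell(\varphi,\dot\varphi)+C|\zeta|\}.$$
The right side has nonempty compact convex values and linear growth. It is measurable in $t$ and upper semicontinuous in $\zeta$. Such an inclusion has a solution on $[0,T]$ with any prescribed value at an endpoint (Deimling, 1992, §5).

Take $\zeta(T)=y'-y$. Then $\varphi+\zeta$ ends at $y'$, starts within $O(|y'-y|)$ of $x$, and has action at most $I(\varphi)+O(|y'-y|)$. Conclude with (i). **QED**

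Our Sard-type condition is:

**(S)** $(A,d_V)$ has zero one-dimensional Hausdorff measure.

**Remark 5.2** Cutting paths into pieces and using (11) shows that $A$ and (S) depend only on $F$. For $H=\langle p,F\rangle+|p|^2/2$ and $A\ne\emptyset$, the critical value is $0$, the set $A$ is the projected Aubry set, and $d_V$ is Mather's semidistance. Theorems 1.1 and 1.2 of Fathi, Figalli and Rifford (2009) therefore give (S) in each of these cases:

- $m\le2$ and $F$ is $C^2$;
- $m=3$ and $F$ is $C^{3,1}$;
- $F$ is $C^\infty$ and $A$ consists of equilibria.

Condition (S) also holds whenever the relation $d_V=0$ has countably many classes in $A$.

### 5.2 Profiles and Wells

For a function $h$ and sets $B,B'\subset A$, define the *flux*
$$[B,B']_h=\sup\{h(x)-V(x,y):x\in B,\ y\in B'\}.$$
A *profile* is a continuous function $h\ge0$ with compact support such that:

**P1** $h(y)=\max\{0,\ \sup_{x\in A}(h(x)-V(x,y))\}$ for all $y$.

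**P2** For every $s>0$ and every partition of $A\cap\{h\ge s\}$ into compact sets $B,B'$, we have $[B,B']_h\ge s$ if and only if $[B',B]_h\ge s$.

If $D=\{h>0\}$ is nonempty and connected, we call $D$ a *well*, with profile $h$ and *depth* $\max h$. Wells depend only on $H$.

By P1, $h$ decreases along a path by at most its action, and $h$ attains its maximum on $A$. By Lemma 5.1 (i), the supremum in P1 and the fluxes between closed sets are attained when positive. Hence P2 implies, for any partition of $A$ into closed sets $A_+,A_-$,
$$[A_+,A_-]_h>0\ \Longrightarrow\ [A_-,A_+]_h=[A_+,A_-]_h.\tag{12}$$

**Lemma 5.3** *If $h$ is a profile and $s\ge0$, each component $D$ of $\{h>s\}$ is a well, with profile $(h-s)1_D$.*

**Proof** If $h(x)-V(x,y)>s$, nearly optimal paths from $x$ to $y$ stay in $\{h>s\}$. So $x$ and $y$ lie in the same component, and P1 follows. For P2 at level $s'$, add the compact set $(A\cap\{h\ge s+s'\})\setminus D$ to either member of the partition, and apply P2 to $h$. By the first observation, the added points do not affect the conclusion. **QED**

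For wells $D,D'$ with profiles $h,h'$, write $D\prec D'$ if $h'-h$ is a positive constant on $D$. This implies $\overline D\subset D'$. Call $D$ *regular* if $\overline D=\bigcap_{D'\succ D}D'$.

**Proposition 5.4** *Assume (S).*

**(i)** *Two wells that meet either have the same profile or are comparable for $\prec$.*

**(ii)** *A bounded set contains finitely many wells of any given depth.*

**(iii)** *All but countably many wells are regular.*

**Proof** *(i)* Let $h,k$ be the two profiles and $u=h-k$. By P1, $|u(x)-u(y)|\le d_V(x,y)$ on $A$. So the compact set $u(A)$ has measure zero. Take $a>0$ at distance $\eta>0$ from $u(A)$, and set $A_+=A\cap\{u>a\}$ and $A_-=A\cap\{u<a\}$. Then
$$[A_+,A_-]_h\ge[A_+,A_-]_k+a+\eta,\qquad[A_-,A_+]_h\le[A_-,A_+]_k+a-\eta.\tag{13}$$
If $[A_-,A_+]_k$ were positive, (12) for $k$ and then for $h$ would contradict (13). So $[A_-,A_+]_k\le0$. By (13) and (12) again, $[A_+,A_-]_h<a$.

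Suppose that $k(y)>0$ and $u(y)=a$. Let $x_h,x_k\in A$ realize P1 at $y$ for $h$ and $k$. Then $u(x_h)\ge a\ge u(x_k)$, so $x_h\in A_+$ and $x_k\in A_-$. The forward orbit of $y$ stays in the support of $k$. It therefore has a limit point $z\in A$, with $V(y,z)=0$. If $z\in A_+$, then $[A_-,A_+]_k\ge k(y)>0$. If $z\in A_-$, then $[A_+,A_-]_h\ge h(y)>a$. Both are impossible.

Thus, on the connected set $\{k>0\}$, the function $u$ omits a dense subset of $(0,\infty)$. It is either a positive constant there or nonpositive. The same holds for $-u$ on $\{h>0\}$. If the wells are not comparable, then $h=k$ on their intersection. The intersection is then open and closed in both wells, so $h=k$ everywhere.

*(ii)* By (i), distinct wells of equal depth are disjoint. By Lemma 5.1 (i), each contains a ball, centered at a maximum point in $A$, whose radius depends only on the depth.

*(iii)* The wells containing a given point $q\in\mathbb Q^m$ are totally ordered, so at most one is maximal. Let $D\ni q$ be neither maximal nor regular. Some rational ball $B$ misses $D$ and meets every $D'\succ D$. Then $D$ is the largest well containing $q$ and missing $B$, so the pair $(q,B)$ determines it. **QED**

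## 6 Identification of the Limit Set

Adapting the terminology of Benaïm (1999, Section 7), call a point *attainable* if $P(\exists n\ge N:x_n\in U)>0$ for every $N$ and every neighborhood $U$ of it. With nondegenerate Gaussian noise every point is attainable.

**Theorem 6.1** *Assume A1–A4 and $\theta>0$. Let $g$ be the pathwise order.*

**(i)** *Almost surely on the event that $X$ is bounded, $g^+$ is a profile, and $L(X)$ contains a well of depth $\theta$.*

**(ii)** *Assume (S). Almost surely on the same event, there is a well $D$ of depth $\theta$ such that*
$$\overline D\subset L(X)\subset\bigcap_{D'\succ D}D'.$$
*If $D$ is regular, then $L(X)=\overline D$ and $g^+$ is the profile of $D$.*

**(iii)** *Assume (S). If $D$ is a regular well of depth $\theta$ whose points are attainable, then with positive probability $X$ is bounded and $L(X)=\overline D$.*

Combining this with Proposition 5.4 and Remark 5.2 gives:

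**Corollary 6.2** *Assume A1–A4 and (S); the latter is automatic if $m\le3$ and $F$ is smooth. There is a countable set, depending only on $H$, such that the following holds when $\theta>0$ lies outside it. Almost every bounded path has as its limit set the closure of a well of depth $\theta$. Each bounded region contains finitely many such wells, and each attainable one occurs with positive probability.*

**Example 6.3** Let $F=-\nabla W$, where $W$ is $C^\infty$ and tends to $+\infty$ at infinity, and let $H=\langle p,F\rangle+|p|^2$. A path from $x$ to $y$ has action
$$\tfrac14\int(|\dot\varphi|^2+|\nabla W(\varphi)|^2)\,dt+\tfrac12(W(y)-W(x)).$$
So $A$ is the critical set, (S) holds, and $V(x,y)-V(y,x)=W(y)-W(x)$. This identity, together with reversed gradient orbits, shows that each component $D$ of $\{W<b\}$ is a well with profile $(b-W)1_D$. By Proposition 5.4 (i) there are no other wells. For nonexceptional $\theta$, the limit sets are therefore closures of components with $b=\min_DW+\theta$.

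**Remark 6.4** By (i), when $\theta>0$ a nondegenerate algorithm almost surely does not converge to any compact set with empty interior, whatever the dynamics. Theorem 6.1 does not determine the limit set at irregular wells. Finer data are known to matter at a critical barrier height, even for gradient diffusions (Wang and Zhu, 2026). The case $\theta=\infty$ is not treated here.

### 6.1 Proof of Theorem 6.1

#### Balance of the orders

The next lemma applies to both orders. For the pathwise order we fix a bounded path satisfying Proposition 4.3, and let $G$ be an open ball containing the closure of its image.

Given a compact set $A_+\subset A$, a number $\rho>0$ and an integer $T$, call $t$ a *visit* if it is alive and $\operatorname{dist}(Y_t(0),A_+)\le\rho$. A visit $t$ is a *departure* if $t+1,\dots,t+T$ are alive and are not visits. It is a *return* if $t-T,\dots,t-1$ are alive and are not visits.

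**Lemma 6.5** *Let $s\ge0$, and let $A_+,A_-$ be disjoint compact subsets of $A$ with $[A_+,A_-]_g<s$. Suppose that $A_+\cup A_-$ contains every $y\in A\cap\overline G$ for which $g(x)-V(x,y)\ge s$ for some $x$.*

**(a)** *For every small $\rho$ there is $T$ such that the departures have order less than $s$.*

**(b)** *Let $s>0$, $x\in A_-$ and $y\in A_+$. Suppose that, for some $\eta>0$, all paths from $x$ of action less than $V(x,y)+\eta$ stay in $G$. Then $g(x)-V(x,y)<s$.*

**Proof** *(a)* Let $\mathcal C_T$ be the closed set of paths $[0,T-1]\to\overline G$ that start within $\rho$ of $A_+$ and are at distance at least $\rho$ from $A_+$ at some time in each interval $[i-\frac12,i+\frac12]$, $1\le i\le T-2$. At every late departure, $Y_t\in\mathcal C_T$.

Suppose the departures have order at least $s$ for all $T$. By (8) there are $\varphi_T\in\mathcal C_T$ with $g(\varphi_T(0))-I(\varphi_T)\ge s-1/T$. Their actions are bounded by $\theta+1$. So a subsequence converges locally uniformly to a path $\varphi$ on $\mathbb R_+$ with $g(\varphi(0))-I(\varphi)\ge s$.

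This path has a limit point $y$ at distance at least $\rho$ from $A_+$. By Lemma 5.1 (ii), $y\in A$ and $g(\varphi(0))-V(\varphi(0),y)\ge s$. Hence $y\in A_-$. If this happened for a sequence $\rho\to0$, upper semicontinuity of $g$ and Lemma 5.1 (i) would give $[A_+,A_-]_g\ge s$, a contradiction.

*(b)* Take $\rho<\operatorname{dist}(A_+,A_-)$ and $T$ as in (a). Along a progression of step $1$, the last visit before a return, if there is one, is a departure. Distinct returns give distinct departures. By monotonicity, the integral of $w_{s'}$ over the returns is therefore at most its integral over the departures plus its value at the first alive time. Using (7) for the mean order, we get
$$\operatorname{ord}(\text{returns})\le\max\{0,\operatorname{ord}(\text{departures})\}<s.\tag{14}$$

Suppose $g(x)-V(x,y)\ge s$. By Lemma 5.1 (i) and the hypotheses, the forward orbit of $x$ lies in $A_+\cup A_-$. Being connected, it lies in $A_-$. Construct a path $\varphi$ that follows this orbit for time $T+1$, comes back to $x$, and reaches $y$ at some time $S$. Its action can be taken arbitrarily close to $V(x,y)$. Prolong it by the flow. It stays in $G$.

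If $t$ is large and alive, and $Y_t$ is close to $\varphi$ on $[0,S+1]$, then $[t,t+T+1]$ contains no visit and $t+S$ is a visit. So $t+S-k$ is a return for some integer $k\in[0,S]$. By (9) and translation, the returns have order at least $g(x)-I(\varphi)$. This contradicts (14). **QED**

**Proof of (i)** Suppose $g(y)=s>0$. By Theorem 4.4 there is an $s$-admissible path $\varphi$ with $\varphi(0)=y$. Let $x$ be a limit point of $\varphi$ at $-\infty$. By Lemma 5.1 (ii) and upper semicontinuity, $x\in A$ and
$$g(x)\ge s+I_{(-\infty,0]}(\varphi)\ge g(y)+V(x,y).$$
Together with (10), this proves P1 for $g^+$. By P1 and Lemma 5.1 (iii), $g^+$ is lower semicontinuous, hence continuous.

To obtain P2, apply Lemma 6.5 (b) to a partition of $A\cap\{g\ge s\}$. Its hypotheses follow from (10). In particular, paths from $x$ of action less than $g(x)$ stay in $L(X)\subset G$.

Finally, by Lemma 5.3, a component of $\{g>0\}$ on which $g$ reaches $\theta$ is a well of depth $\theta$ contained in $L(X)$. **QED**

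#### Wells deeper than $\theta$ are traps

**Proposition 6.6** *Assume A1–A4 and (S). Let $D$ be a well with profile $h$, and let $z\in A$ satisfy $h(z)>\theta$. There are $r>0$ and $N$ such that, for $n\ge N$,*
$$P(X(t)\in D\text{ for all }t\ge\tau_n\,|\,\mathcal F_n)\ge\tfrac12\quad\text{a.s. on }\{|x_n-z|<r\}.$$

**Proof** Suppose not. Then there are $n_j$ satisfying (7) and events $\Gamma_j\in\mathcal F_{n_j}$ of positive probability such that $|x_{n_j}-z|<1/j$ on $\Gamma_j$ and
$$P(X\text{ leaves }D\text{ after }t_j\,|\,\Gamma_j)\ge\tfrac12.\tag{15}$$
Let $g$ be the associated mean order, with $G=D$. The function $u=h-g^+$ is lower semicontinuous, and $u(z)\ge h(z)-\theta>0$.

*Step 1: a cut.* If $x,y\in A\cap D$ and $d_V(x,y)<\min(h(x),h(y))$, nearly optimal paths between $x$ and $y$ stay in $D$. Then (10) gives $|u(x)-u(y)|\le d_V(x,y)$. So $u$ is continuous on $A\cap D$, and by (S) the set $u(A\cap D)$ has measure zero.

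Choose $a\in(0,u(z))$ outside this set. Since $u\le h$, we have $u<a$ near $\partial D$. Hence
$$A_+=A\cap\overline D\cap\{u>a\},\qquad A_-=A\cap\overline D\cap\{u<a\}$$
are compact sets that partition $A\cap\overline D$. Moreover $z\in A_+$, and $u\ge a+\eta$ on $A_+$ for some $\eta>0$.

*Step 2: the flux $f=[A_+,A_-]_g$ is negative.* Suppose $f\ge0$. Then $[A_+,A_-]_h\ge f+a+\eta$. Points outside $D$ do not contribute to positive fluxes of $h$. So (12) gives $x\in A_-$ and $y\in A_+$ with $h(x)-V(x,y)\ge f+a+\eta$. Since $u(x)<a$, it follows that $g(x)-V(x,y)>f+\eta$. Paths from $x$ of action less than $h(x)$ stay in $D$. This contradicts Lemma 6.5 (b) with $s=f+\eta$.

*Step 3: exits are summable.* Choose $\rho$ so small that $u>a$ on the closed $\rho$-neighborhood $U$ of $A_+$, and that Lemma 6.5 (a) applies with $s=0$. For the corresponding $T$, the departures have order $-\infty$.

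A path on $[0,T+1]$ that starts in $U$ and leaves $D$ satisfies
$$g(\varphi(0))-I(\varphi)\le g(\varphi(0))-h(\varphi(0))\le-a.$$
By (8), the visits $t$ for which $t+T$ is not alive also have order $-\infty$. Let $E_j$ be the set of visits $t$ of the $j$th run such that none of $t+1,\dots,t+T$ is a visit. We have shown that
$$\sum_jE(\operatorname{Leb}(E_j)\,|\,\Gamma_j)<\infty.\tag{16}$$

By (5) and Lemma 4.1 there is $\beta\in(0,1)$ such that, with $P(\cdot|\Gamma_j)$-probability tending to $1$, $X$ stays in $U$ during $[t_j,t_j+\beta]$. Suppose this happens and $X$ later leaves $D$. Then each progression $t+\mathbb N$ with $t\in[t_j,t_j+\beta]$ has a last visit, which belongs to $E_j$. So $\operatorname{Leb}(E_j)\ge\beta$. In view of (15), this contradicts (16). **QED**

#### End of the proof

**Proof of (ii)** By Proposition 5.4 there are countably many wells of depth $\theta$. Fix one, $D$, with profile $h$, and a point $z\in A$ with $h(z)=\theta$. By (i), it suffices to prove the upper inclusion almost surely on the event that $X$ is bounded and $z\in L(X)$. There is nothing to prove if $D$ is maximal.

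Otherwise, Lemma 5.3 applied to a larger well gives, for every small $b>0$, a well $D_b$ whose profile equals $h+b$ on $D$. By Proposition 5.4 (i), each $D'\succ D$ satisfies $D_b\prec D'$ for small $b$.

Let $\Gamma$ be the event that $X$ eventually stays in $D_b$. If $X$ is bounded and $z\in L(X)$, then $x_n$ enters every neighborhood of $z$ infinitely often. Proposition 6.6 then gives $P(\Gamma|\mathcal F_n)\ge1/2$ infinitely often. Since $P(\Gamma|\mathcal F_n)\to1_\Gamma$ almost surely, $L(X)\subset\overline{D_b}$. Letting $b\to0$ along a sequence proves the inclusion.

The well found in (i) is a component of $\{g>0\}$, with profile $g^+1_D$. If it is regular, then $g^+$ vanishes off $L(X)=\overline D$, and so equals this profile. **QED**

**Proof of (iii)** Keep the notation above. By regularity, the compact sets $\overline{D_b}$ decrease to $\overline D$. They contain finitely many wells of depth $\theta$, and each such well other than $D$ is disjoint from $\overline D$. So for small $b$, the only well of depth $\theta$ contained in $\overline{D_b}$ is $D$.

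Since $z$ is attainable, Proposition 6.6 shows that $X$ eventually stays in $D_b$ with positive probability. On this event $X$ is bounded, and the well given by (ii) must be $D$. Hence $L(X)=\overline D$. **QED**
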